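\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Momentum Reweighted Projection Methods for Linear Feasibility Problems:\\ The Cost of Satisfying All but $k$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection methods with momentum compete well with \textit{Interior Point Methods} (IPMs) in experiments on \textit{Linear Feasibility} problems, and their output is often judged by the \textit{Fraction of Satisfied Constraints} (FSC). Their proved iteration bounds, however, are polynomial in the Hoffman constant and do not address the FSC. We determine how many weighted projections (least squares solves) a deterministic method needs to satisfy all but $k\le m/4$ of $m$ linear inequalities. Up to logarithmic factors, the answer is
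\[
\min\big\{\sqrt m,\ (m^2/k)^{1/3}\big\}.
\]
The upper bound is attained by a \textit{Momentum Reweighted Projection} (MRP) algorithm. It involves no Hoffman constant and is polylogarithmic in the accuracy. In particular, $99\%$ of the constraints can be satisfied in about $m^{1/3}$ steps, or $n^{1/3}$ steps with row sampling when there are $n$ unknowns. The corresponding IPM bounds are $\sqrt m$ and $\sqrt n$. The lower bound allows arbitrary weights, momentum and memory. It shows that giving up $\sqrt m$ constraints saves essentially nothing, and that the trade-off is optimal beyond that threshold.
\end{abstract}

\noindent\textbf{Keywords:} Linear Feasibility; Projection Methods; Heavy Ball Momentum; Fraction of Satisfied Constraints; Interior Point Methods; Oracle Complexity.

\section{Introduction}

We study the system of linear inequalities
\begin{align}\label{eq:1}
Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m .
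\end{align}
A point is \emph{$k$-feasible} if it violates at most $k$ of the inequalities, that is, if its FSC is at least $1-k/m$. We ask how the cost of finding such a point depends on $k$.

The classical projection methods for \eqref{eq:1} are those of Kaczmarz \cite{kaczmarz}, Agmon \cite{agmon}, and Motzkin and Schoenberg \cite{motzkin}. Random row selection was analyzed in \cite{sv,ll}. De Loera, Haddock and Needell \cite{skm} combined random and greedy selection in the \textit{Sampling Kaczmarz Motzkin} (SKM) method. The iteration bounds of these methods grow with the square of the Hoffman constant, and the relaxation method does take exponential time on some inputs \cite{goffin,telgen}. IPMs use a more expensive projection, in which all rows take part with weights. In return, their number of steps is $\sqrt m$ \cite{renegar}, or $\sqrt n$ with randomization \cite{ls}, times logarithmic factors.

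Morshed and Noor-E-Alam \cite{mskm} added Polyak's heavy ball momentum \cite{polyak} to SKM, following work on linear equations \cite{lr}. In their experiments momentum raises the FSC faster, and the resulting method outruns an IPM at moderate accuracy. Their theorems do not explain either observation, since the proved rates depend on the Hoffman constant and do not improve with momentum. This suggests two questions. Can a projection method with momentum provably beat the IPM bound when progress is measured by the FSC? If so, by how much?

We answer both questions for methods that use the same weighted projections as an IPM. The central quantity is
\begin{align}\label{eq:psi}
\Psi(m,k)=\min\Big\{\sqrt m,\ \Big(\frac{m^2}{k+1}\Big)^{1/3}\Big\}.
\end{align}
Up to logarithmic factors, $\Psi(m,k)$ steps suffice to find a $k$-feasible point. For $k\le m/4$, every deterministic method needs $\Omega(\Psi(m,k))$ steps.

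\paragraph{Outline} Section \ref{sec:contr} describes the class of methods, our results and the closest earlier work. Section \ref{sec:tech} gives the technical tools. Section \ref{sec:mrp} presents the algorithm and its convergence results, and Section \ref{sec:lower} states the lower bound. Section \ref{sec:conc} concludes. Appendix 1 lists two known results, and Appendices 2 and 3 contain the proofs.

\paragraph{Notation} The rows of $A$ are $a_i^T$. We write $\one$ for the all-ones vector, $\e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. Products, quotients and squares of vectors are taken entrywise. For a subspace $W$ and a vector $y$, we put $yW=\{yw: w\in W\}$, and $P_W$ is the orthogonal projector onto $W$. The vector $v|_I$ agrees with $v$ on the index set $I$ and is zero elsewhere.

\section{Projection Type Methods \& Our Contributions}
\label{sec:contr}

\paragraph{SKM with momentum} The method MSKM of \cite{mskm} takes the most violated row $i$ in a sample and sets
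\[
x_{j+1}=x_j-\delta\,\frac{(a_i^Tx_j-b_i)^+}{\|a_i\|^2}\,a_i+\gamma(x_j-x_{j-1}).
\]
For normalized rows and Hoffman constant $L$, the best bound in \cite{mskm} is $O(mL^2)$ iterations per digit of accuracy.

\paragraph{Weighted projection methods} A \emph{weighted projection} takes a positive diagonal matrix $D$ and a vector $r$. It returns the minimum norm minimizer $x$ of $\|D^{1/2}(Ax-r)\|$, together with $Ax$. A \emph{projection method} is any algorithm that knows $m$, $n$ and $b$, and accesses $A$ only through weighted projections and products with $A$ or $A^T$. Each access is one \emph{step}. Other computation and memory are free, so every form of momentum is allowed. The class contains MSKM, iteratively reweighted least squares, and the usual logarithmic barrier IPMs.

\paragraph{Closest earlier work} The exponent $1/3$ is known from the width reduction technique of Christiano et al.\ \cite{ckmst}, which was extended to $\ell_1$ and $\ell_\infty$ regression in \cite{cmmp,ev}. Those bounds are polynomial in the inverse accuracy, so a direct application to \eqref{eq:1} is polynomial in the conditioning. Our inner routine adapts the weight update and the averaging argument of Ene and Vladu \cite{ev}.

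Our outer loop is a form of short-step path following \cite{kmy,ma}. The idea of modifying a few constraints in order to take longer steps comes from work on network flows \cite{madry,cmsv}, where the graph structure is used to repair the changes. Here $A$ is arbitrary, and we show that the changes affect only the modified inequalities. Optimization with few violated constraints \cite{matousek} is a different problem, which asks for the best $k$ constraints to remove.

Iteration lower bounds for particular families of IPMs appear in \cite{toddye,dnt}. Ours uses a resisting oracle in the sense of Nemirovski and Yudin \cite{ny}. We know of no earlier upper or lower bound on the number of solves in terms of the number of violated constraints.

\subsection{Summary of Our Contributions}

\paragraph{Fewer steps than an IPM} The MRP algorithm finds a $k$-feasible point in $\Psi(m,k)$ steps, up to logarithmic factors (Theorem \ref{th:main}). This improves on $\sqrt m$ by a power of $m$ whenever $k\ge m^{1/2+\Omega(1)}$.

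\paragraph{A fixed fraction of the constraints} For a fixed FSC below one, a variant needs $O(m^{1/3})$ steps times a single logarithm of the conditioning (Theorem \ref{th:fixed}). Row sampling replaces $m$ by $n$ (Corollary \ref{cor:sample}).

\paragraph{Optimality} No deterministic projection method improves on $\Psi(m,k)$, even on well-conditioned systems (Theorem \ref{th:lower}). The main difficulty is to ensure that \emph{every} linear combination of the oracle's answers violates \emph{many} constraints.

\begin{table}[h]
\centering
\caption{Number of steps, with logarithmic factors omitted from the upper bounds.}
\begin{tabular}{|l|c|c|l|}
\hline
Method & Violated constraints & Steps & Source\\ \hline
Path following & $0$ & $\sqrt m$ & \cite{renegar}\\
Weighted path following (randomized) & $0$ & $\sqrt n$ & \cite{ls}\\ \hline
MRP & $k$ & $\Psi(m,k)$ & Theorem \ref{th:main}\\
Fixed-fraction variant & $m/100$ & $m^{1/3}$ & Theorem \ref{th:fixed}\\
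The same with sampling (randomized) & $m/100$ & $n^{1/3}$ & Corollary \ref{cor:sample}\\ \hline
Any deterministic projection method & $k\le m/4$ & $\Omega(\Psi(m,k))$ & Theorem \ref{th:lower}\\ \hline
\end{tabular}
\end{table}

\section{Technical Tools}
\label{sec:tech}

\paragraph{Assumptions} Arithmetic is exact, and $k$ is an integer with $0\le k<m$. We call \eqref{eq:1} \emph{$\kappa$-conditioned} if some point $x^*$ has a slack vector $s=b-Ax^*>0$ with
\begin{align}\label{eq:kappa}
\max\Big\{1,\ \frac1m\sum_i s_i\Big\}\le\kappa\,\min\Big\{1,\ \min_i s_i\Big\}.
\end{align}
Only $\ln\kappa$ enters our bounds. Every consistent system is covered once a tolerance $\zeta\in(0,1]$ is allowed. Indeed, if some solution has mean slack $\bar s$, then $Ax\le b+\zeta\one$ is $\kappa$-conditioned with $\kappa=(1+\bar s)/\zeta$.

\paragraph{Homogeneous form} Put $N=m+k+1\le 2m$ and
\begin{align}\label{eq:W}
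W=\big\{(\sigma b-Ax,\ \sigma,\dots,\sigma): x\in\R^n,\ \sigma\in\R\big\}\subseteq\R^N,
\end{align}
where $\sigma$ is repeated $k+1$ times. If $w\in W$ has at most $k$ nonpositive entries, then $\sigma>0$ and $x/\sigma$ is $k$-feasible. Our algorithms only form linear combinations of vectors in $W$, so they can carry the pair $(x,\sigma)$ along with $w$.

A weighted least squares problem over $W$ costs two steps. Let $x_b$ and $x_r$ be the results of projecting $b$ and the first $m$ entries of the target. For fixed $\sigma$, the point $x=\sigma x_b-x_r$ is optimal, and a quadratic in $\sigma$ remains to be minimized.

The conditioning is used only through the following bound.

\begin{lemma}\label{lem:dual}
Let \eqref{eq:1} be $\kappa$-conditioned. If $y>0$ and $y-\one\in W^\perp$, then $\sum_i y_i\le N\kappa$.
\end{lemma}
\begin{proof}
The vector $u=(s,1,\dots,1)$ lies in $W$. By \eqref{eq:kappa},
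$(\min_i u_i)\sum_i y_i\le\ip{y}{u}=\ip{\one}{u}\le N\kappa\min_i u_i$.
\end{proof}

\paragraph{Clipped projection} Orthogonal projection splits a vector $r$ as $p+q$ with $p\in V$ and $q\in V^\perp$. Algorithm \ref{alg:clip} also forces $\|q\|_\infty\le 1/2$. Both memberships stay exact, and the equation $p+q=r$ is given up on a few coordinates.

\begin{algorithm}[h]
\caption{$(\bar p,\bar q)=\textbf{Clip}(V,r)$}
\label{alg:clip}
\begin{algorithmic}
\STATE Set $\omega=\one$ and $\tau=\max\{4,\lceil(36\|r\|^2+1)^{1/3}\rceil\}$.
\REPEAT
\STATE Compute $p=\argmin_{p\in V}\sum_i(r_i-p_i)^2/\omega_i$ and $q=(r-p)/\omega$.
\STATE If $\|q\|_\infty\le\tau/6$, record the pair $(p,q)$.
\STATE For every $i$ with $|q_i|>1/3$, replace $\omega_i$ by $36q_i^2\omega_i$.
\UNTIL{$2\tau$ pairs have been recorded}
\RETURN the average $(\bar p,\bar q)$ of the recorded pairs
\end{algorithmic}
\end{algorithm}

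\begin{lemma}\label{lem:clip}
For every subspace $V\subseteq\R^N$ and every $r\in\R^N$, Algorithm \ref{alg:clip} solves at most $3\tau=O(1+\|r\|^{2/3})$ least squares problems. Its output satisfies:
\begin{enumerate}
\item $\bar p\in V$, $\bar q\in V^\perp$ and $\|\bar q\|_\infty\le1/2$;
\item $\|\bar q\|^2\le\ip{r}{\bar q}$, and hence $\|\bar q\|\le\|r\|$;
\item $\bar p_i+\bar q_i=r_i$ for all $i$ outside a set $B$ with $|B|\le12\|r\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix 2.
\end{proof}

\section{Momentum Reweighted Projection (MRP) Method}
\label{sec:mrp}

Algorithm \ref{alg:mrp} maintains a positive row scaling $y$. It accumulates clipped projections in a vector $w$ by the velocity recursion of the heavy ball method, with momentum parameter $\gamma=1-\alpha$. The output is the momentum vector itself.

\begin{algorithm}[h]
\caption{MRP Algorithm: $w=\textbf{MRP}(W,k,\kappa)$}
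\label{alg:mrp}
\begin{algorithmic}
\STATE Set $\ell=\ln\dfrac{4N\kappa}{k+1}$, \ $\alpha=\max\Big\{\dfrac1{7\sqrt N},\dfrac{k+1}{192N\ell}\Big\}$, \ $\gamma=1-\alpha$, \ $K=\lceil\ell/\alpha\rceil$.
\STATE Initialize $y^{(0)}=\one$ and $w^{(0)}=q^{(0)}=0$.
\FOR{$j=0,\dots,K-1$}
\STATE $r^{(j)}=\alpha\one+\gamma\,(q^{(j)})^2$
\STATE $(p^{(j+1)},q^{(j+1)})=\textbf{Clip}(y^{(j)}W,\ r^{(j)})$
\STATE $w^{(j+1)}=\gamma\,w^{(j)}+p^{(j+1)}/y^{(j)}$
\STATE $y^{(j+1)}=y^{(j)}(\one+q^{(j+1)})$
\ENDFOR
\RETURN $w^{(K)}$
\end{algorithmic}
\end{algorithm}

\subsection{Geometric Interpretation}

On most coordinates the iterates satisfy $w^{(j)}+\gamma^j\one\approx\one/y^{(j)}$. Thus they follow a central path of the relaxed system $w\ge-\gamma^j\one$ as the relaxation shrinks.

One iteration projects a vector of norm about $\alpha\sqrt N$. With an exact projection, a single entry of $q$ could be that large and make $y$ negative. This is why a short-step IPM takes $\alpha\approx N^{-1/2}$. Clipping allows a larger $\alpha$. It costs about $(\alpha^2N)^{1/3}$ steps and abandons about $\alpha^2N$ constraints per iteration. Over $\ell/\alpha$ iterations this gives $\ell(N/\alpha)^{1/3}$ steps and $\alpha N\ell$ abandoned constraints.

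Clipping never disturbs the relation $y-\one\in W^\perp$. Lemma \ref{lem:dual} therefore continues to hold, however badly the abandoned constraints are violated.

\subsection{Convergence Results for the MRP Algorithm}

\begin{theorem}\label{th:main}
Let \eqref{eq:1} be $\kappa$-conditioned. Algorithm \ref{alg:mrp} yields a $k$-feasible point in
\[
O\Big(\ell\,\min\Big\{\sqrt m,\ \Big(\frac{m^2\ell}{k+1}\Big)^{1/3}\Big\}\Big)
\]
steps, where $\ell\le\ln\big(8m\kappa/(k+1)\big)$. The implied constant is absolute.
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

\begin{remark}
A constraint that is repeated $k+1$ times holds at every $k$-feasible point. Suppose that a linear program with known optimal value is written as a feasibility problem, as in the Netlib experiments of \cite{mskm}, and that its objective row is repeated in this way. Then Theorem \ref{th:main} gives a point whose objective is at most the minimum plus $\zeta$, and which violates at most $k$ constraints by more than $\zeta$.
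\end{remark}

When $k$ is a fixed fraction of $m$, the momentum can be switched off. The bound then has a worse dependence on $k/m$, but it is linear in $\ln\kappa$, and $\kappa$ need not be known.

\begin{theorem}\label{th:fixed}
Let \eqref{eq:1} be $\kappa$-conditioned. Let $1/m\le\epsilon<1$, $k=\lfloor\epsilon m\rfloor$ and $\alpha=\sqrt{(k+1)/(24N)}$. Starting from $y=\one$, repeat
\[
(p,q)=\textbf{\emph{Clip}}(yW,\alpha\one),\qquad w=p/y,\qquad y\leftarrow y(\one+q),
\]
until $w$ has at most $k$ nonpositive entries. This yields a point with FSC at least $1-\epsilon$ in $O\big(m^{1/3}\epsilon^{-7/6}\ln(2\kappa)\big)$ steps.
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

In the regime $m\gg n$ of \cite{mskm}, sampling removes the dependence on $m$.

\begin{corollary}\label{cor:sample}
Let \eqref{eq:1} be $\kappa$-conditioned and $0<\epsilon<1$. Draw $\lceil Cn/\epsilon^2\rceil$ constraints independently and uniformly, where $C$ is a large absolute constant. Apply Theorem \ref{th:fixed} to the sample with $\epsilon/2$. With probability at least $0.9$, this takes $O\big(n^{1/3}\epsilon^{-11/6}\ln(2\kappa)\big)$ steps and gives FSC at least $1-\epsilon$ on the whole system.
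\end{corollary}
\begin{proof}
The pairs $(a_i,b_i)$ violated by a given $x$ are those in a halfspace of $\R^{n+1}$. By Lemma \ref{lem:vc}, with probability at least $0.95$ the FSC of every point on the sample is within $\epsilon/2$ of its FSC on the whole system. By Markov's inequality for the mean slack, the sample is $20\kappa$-conditioned with probability at least $0.95$. Now apply Theorem \ref{th:fixed}.
\end{proof}

\begin{remark}[Linear classification]
The same proof applies to any distribution of constraints. Labeled unit vectors that are separable with margin $\rho$ give a system with $b=-\one$ and $\kappa=2/\rho$. Hence a halfspace with any fixed error can be learned with $O(n^{1/3}\ln(2/\rho))$ least squares solves. A solve has polylogarithmic arithmetic depth and polynomial work \cite{bgh}, so the parallel depth is $n^{1/3}\ln(2/\rho)\,\mathrm{polylog}(n)$. The depth bounds of \cite{longservedio,kos} are nearly independent of $n$, but grow as a power of $1/\rho$.
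\end{remark}

\section{Optimality of the Trade-off}
\label{sec:lower}

\begin{theorem}\label{th:lower}
There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0\le k\le m/4$. Suppose that a deterministic projection method finds a $k$-feasible point of every $2$-conditioned system with $A\in\R^{m\times m}$ and $b=-\one$. Then it takes at least $c_0\Psi(m,k)$ steps on one such system.
\end{theorem}
\begin{proof}
See Appendix 3.
\end{proof}

Theorems \ref{th:main} and \ref{th:lower} together give the following.

\begin{corollary}\label{cor:tight}
Let $m\ge m_0$ and $0\le k\le m/4$. Let $T^*(m,k)$ be the least worst-case number of steps in which a deterministic projection method finds a $k$-feasible point of a $2$-conditioned system with $m$ rows. Then
\[
c_0\,\Psi(m,k)\ \le\ T^*(m,k)\ \le\ O\Big(\Psi(m,k)\,\ln^{4/3}\frac{16m}{k+1}\Big).
\]
In particular, $T^*(m,\lfloor\epsilon m\rfloor)=\Theta(m^{1/3})$ for every fixed $\epsilon\in(0,1/4]$.
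\end{corollary}

\begin{remark}
The lower bound counts each right-hand side as a separate step. It does not cover randomized methods, or methods that read all entries of $A$ for free.
\end{remark}

\section{Conclusion}
\label{sec:conc}

Measured by the FSC, a projection method with momentum beats the IPM iteration bound on general systems of linear inequalities. Up to logarithmic factors, the deterministic cost stays at $\sqrt m$ until $\sqrt m$ constraints may be violated. It then falls as $(m^2/k)^{1/3}$, and reaches $m^{1/3}$ at a fixed fraction. Two directions remain.

\paragraph{Cheaper steps} Our steps are least squares solves, which cost much more than the single-row steps of MSKM. The gain is in the number of solves and in parallel depth. We claim no gain in total arithmetic over the fastest dense solvers, and we have not tested the method numerically.

\paragraph{Logarithmic factors} We do not know whether $O(\ell\,\Psi(m,k))$ steps suffice for all $k$ and $\kappa$. Theorems \ref{th:main} and \ref{th:fixed} give this bound for $k\le\sqrt m$ and for $k=\Omega(m)$, respectively.

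\section*{Appendix 1}

We use two standard results without proof. The first is the Vapnik--Chervonenkis bound \cite[Theorem 8.3.23]{vershynin} combined with Markov's inequality.

\begin{lemma}\label{lem:vc}
Draw $M$ independent points from a distribution on $\R^d$. With probability at least $0.95$, the empirical frequency of every open or closed halfspace is within $C_1\sqrt{d/M}$ of its probability. Here $C_1$ is an absolute constant.
\end{lemma}

\begin{lemma}[\cite{ds}]\label{lem:gauss}
Let $G$ be an $m\times d$ standard Gaussian matrix with $d\le m$. For $h\ge0$, with probability at least $1-2e^{-h^2/2}$, all singular values of $G$ are within $\sqrt d+h$ of $\sqrt m$.
\end{lemma}

\section*{Appendix 2}

\paragraph{Proof of Lemma \ref{lem:clip}}
In each iteration, the optimality condition for $p$ says that $q\in V^\perp$. The optimal value is $\mathcal E(\omega)=\sum_i\omega_iq_i^2$. Let $\omega'$ be the updated weights. Using the old $p$ as a candidate for the new problem gives
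\[
\mathcal E(\omega)-\mathcal E(\omega')\ge\sum_i\Big(\omega_iq_i^2-\frac{\omega_i^2q_i^2}{\omega_i'}\Big)
=\sum_i\frac{\omega_iq_i^2}{\omega_i'}(\omega_i'-\omega_i)=\frac1{36}\sum_i(\omega_i'-\omega_i).
\]
Since $\mathcal E(\one)\le\|r\|^2$ and $\mathcal E\ge0$, at all times we have
\begin{align}\label{eq:budget}
\sum_i(\omega_i-1)\le36\|r\|^2\le\tau^3-1 .
\end{align}
An unrecorded iteration increases some weight by at least $\tau^2-1$. Since $(\tau^3-1)/(\tau^2-1)<\tau+1$, there are at most $\tau$ such iterations. So there are at most $3\tau$ iterations in total.

Let $B$ be the set of indices whose weight ever changes. Each such weight exceeds $4$, so \eqref{eq:budget} gives $|B|\le12\|r\|^2$. Outside $B$, every pair satisfies $p_i+q_i=r_i$. This proves part 3.

Every pair satisfies $\ip rq=\ip{p+\omega q}{q}=\sum_i\omega_iq_i^2\ge\|q\|^2$. Averaging and the convexity of $\|\cdot\|^2$ give part 2.

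For part 1, the memberships are preserved by averaging. Fix $i$, and let $\chi_1,\chi_2,\dots$ be those values of $6|q_i|$ in recorded iterations that exceed $2$. They lie in $(2,\tau]$, and each multiplies $\omega_i$ by its square. By \eqref{eq:budget} we have $\omega_i\le\tau^3$, so $\sum_l\ln\chi_l\le\frac32\ln\tau$. Since $\tau\ge4$, we have $\chi/\ln\chi\le\tau/\ln\tau$ on $[2,\tau]$. Hence $\sum_l\chi_l\le\frac32\tau$. The other recorded values of $6|q_i|$ are at most $2$. Therefore $6|\bar q_i|\le2+\frac34<3$. \qed

\paragraph{Proof of Theorem \ref{th:main}}
By Lemma \ref{lem:clip}, $p^{(j+1)}/y^{(j)}\in W$, $y^{(j)}q^{(j+1)}\in W^\perp$ and $\one+q^{(j+1)}>0$. By induction,
\begin{align}\label{eq:inv}
w^{(j)}\in W,\qquad y^{(j)}>0,\qquad y^{(j)}-\one\in W^\perp .
\end{align}
The same lemma gives $\|(q^{(j+1)})^2\|\le\frac12\|q^{(j+1)}\|\le\frac12\|r^{(j)}\|$. Thus $\|r^{(j+1)}\|\le\alpha\sqrt N+\frac12\|r^{(j)}\|$, and so $\|r^{(j)}\|\le2\alpha\sqrt N$ for all $j$.

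The exceptional set of each call to Clip therefore has at most $48\alpha^2N$ elements. Let $B$ be the union of these sets. If $\alpha=1/(7\sqrt N)$, then $48\alpha^2N<1$ and $B$ is empty. Otherwise we use $\ell\ge\ln4$ and $\alpha\le1/7$, which give $K\le2\ell/\alpha$. In both cases,
\begin{align}\label{eq:B}
|B|\le (k+1)/2,
\end{align}
because in the second case $48\alpha^2NK\le96\alpha N\ell=(k+1)/2$.

We claim that for every $i\notin B$ and every $j$,
\begin{align}\label{eq:central}
y^{(j)}_i\big(w^{(j)}_i+\gamma^j\big)=1-\big(q^{(j)}_i\big)^2 .
\end{align}
This holds for $j=0$. If it holds for $j$, then
\begin{align*}
y^{(j)}_i\big(w^{(j+1)}_i+\gamma^{j+1}\big)
&=\gamma\big(1-(q^{(j)}_i)^2\big)+p^{(j+1)}_i\\
&=\gamma\big(1-(q^{(j)}_i)^2\big)+r^{(j)}_i-q^{(j+1)}_i=1-q^{(j+1)}_i .
\end{align*}
Multiplying by $1+q^{(j+1)}_i$ gives the claim for $j+1$.

Suppose that $i\notin B$ and $w^{(K)}_i\le0$. Then \eqref{eq:central} gives $\gamma^Ky^{(K)}_i\ge3/4$. By \eqref{eq:inv} and Lemma \ref{lem:dual}, the number of such indices is at most
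\[
\tfrac43\gamma^KN\kappa\le\tfrac43e^{-\ell}N\kappa=(k+1)/3 .
\]
With \eqref{eq:B}, this shows that $w^{(K)}$ has fewer than $k+1$ nonpositive entries.

Finally, $\alpha^2N\ge1/49$, so each call to Clip costs $O((\alpha^2N)^{1/3})$ steps. The total is $O(\ell(N/\alpha)^{1/3})$. Substituting $\alpha$ and $N\le2m$ gives the stated bound. \qed

\paragraph{Proof of Theorem \ref{th:fixed}}
We use a logarithmic potential, in the manner of \cite{karmarkar,chubanov}. As above, \eqref{eq:inv} holds throughout. By Lemma \ref{lem:dual} and the concavity of the logarithm,
\begin{align}\label{eq:pot}
\sum_i\ln y_i\le N\ln\kappa .
\end{align}
The exceptional set of each call has at most $12\alpha^2N=(k+1)/2$ elements. Suppose that an iteration does not stop. Then $p$ has at least $k+1$ nonpositive entries, and at least $(k+1)/2$ of them satisfy $q_i=\alpha-p_i\ge\alpha$. Hence $\|q\|^2\ge\alpha^2(k+1)/2$.

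Part 2 of Lemma \ref{lem:clip} gives $\ip{\one}{q}\ge\|q\|^2/\alpha$. We also have $\alpha\le1/2$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore
\[
\sum_i\ln(1+q_i)\ge\Big(\frac1\alpha-1\Big)\|q\|^2\ge\frac{\alpha(k+1)}4 .
\]
The potential in \eqref{eq:pot} starts at zero. So at most $4N\ln\kappa/(\alpha(k+1))=O(\epsilon^{-3/2}\ln\kappa)$ iterations fail to stop. Each iteration costs $O((\epsilon m)^{1/3})$ steps. \qed

\section*{Appendix 3}

This appendix proves Theorem \ref{th:lower}. The adversary adds three vectors to each answer. A dense vector creates many negative entries in any combination dominated by a few answers. A sparse vector with many scales does the same for combinations spread over many answers; its design was suggested by depth-robust graphs \cite{schnitger}. A vector with two nonzero entries keeps the system feasible.

The dense vectors come from a well-spread subspace of the kind introduced by Kashin \cite{kashin}.

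\begin{lemma}\label{lem:spread}
There is an absolute constant $\eta\in(0,10^{-3}]$ such that, for all large $m$, some subspace $\mathcal G\subseteq\R^m$ of dimension $\lfloor\sqrt m\rfloor$ has the following properties. For every unit vector $g\in\mathcal G$:
\begin{enumerate}
\item at least $m/3$ entries of $g$ are at most $-0.4/\sqrt m$;
\item $\|g|_I\|^2\le10^{-3}$ whenever $|I|\le9\eta m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:vc} and \ref{lem:gauss}, there is an $m\times\lfloor\sqrt m\rfloor$ matrix $G$ for which two estimates hold uniformly over unit vectors $x$, as $m\to\infty$. First, $\|Gx\|^2=(1+o(1))m$. Second, the empirical distribution function of the entries of $Gx$ is uniformly within $o(1)$ of the standard normal distribution function $\Phi$. Let $\mathcal G$ be the range of $G$. Part 1 follows from $\Phi(-0.41)>1/3$.

Choose a constant $M$ with $\int\min\{z^2,M\}\,d\Phi(z)\ge1-4\cdot10^{-4}$. The integrand has bounded variation, so the two estimates give
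\[
\frac1m\sum_i\big((Gx)_i^2-M\big)^+\le4\cdot10^{-4}+o(1).
\]
Hence $\|g|_I\|^2\le9\eta M+4\cdot10^{-4}+o(1)$. Part 2 follows if $9\eta M\le4\cdot10^{-4}$.
\end{proof}

\paragraph{The instances} We take $A=-P_W$ and $b=-\one$, where $W\subseteq\R^m$ is now a subspace chosen by the adversary. The system reads $P_Wx\ge\one$. A \emph{query} is a pair $(D,v)$ with $D$ positive diagonal. Its answer is the unique $w$ with
\begin{align}\label{eq:query}
w\in W,\qquad v-Dw\in W^\perp .
\end{align}
A weighted projection is the query $(D,Dr)$, and it returns $Ax=w$ and $x=-w$. A product with $A=A^T$ is a query with $D$ the identity. So each step is one query.

The adversary keeps two orthogonal subspaces $X$ and $Y$, both initially $\{0\}$. It ensures that $w\in X$ and $v-Dw\in Y$ for every answer given. Every $W$ with $X\subseteq W\subseteq Y^\perp$ is then consistent with all the answers. The adversary also keeps an index set $S$, initially empty. In each round, $\dim X$ and $\dim Y$ grow by at most one, and $|S|$ grows by at most two.

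\paragraph{Parameters} We may assume $\sqrt m\le k\le m/4$. Indeed, raising a smaller $k$ to $\lceil\sqrt m\rceil$ makes the task easier and changes $\Psi$ by at most a constant factor.

Let $c>0$ be a constant that is small in terms of $\eta$, and let $m$ be large in terms of $c$. Constants in $O(\cdot)$ may depend on $\eta$, but not on $c$. There are $T$ rounds, where
\[
T=\lfloor c\,(m^2/k)^{1/3}\rfloor,\qquad \Lambda=cm/T .
\]
These values satisfy
\begin{align}\label{eq:par}
T\le c\sqrt m\le ck,\qquad \Lambda\ge\sqrt m,\qquad \frac1\Lambda\le\frac{\sqrt c}{\sqrt{kT}} .
\end{align}
Fix a set $R$ of $\lceil7\eta m\rceil$ indices, reserved for the sparse vectors. A \emph{scale} is a power of two $\nu$ with $2k/T\le\nu\le\eta m/T$. There may be no scales. The height of the scale $\nu$ is $h_\nu=(k/T)^{1/4}\nu^{-3/4}$. Summing geometric series over the scales gives
\begin{align}\label{eq:scales}
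\sum_\nu2\nu\le\frac{4\eta m}T,\qquad \sum_\nu2\nu h_\nu^2\le\frac{\sqrt2}{1-2^{-1/2}}<5 .
\end{align}

\paragraph{One round of the adversary} Let $(D,v)$ be the query. Let $I_+$ consist of $\lceil\eta m\rceil$ indices outside $S$ with the largest weights $D_{ii}$. Let $I_-$ consist of the other indices outside $S$. Multiplying $D$ and $v$ by a common positive number does not change \eqref{eq:query}. So we may assume that
\begin{align}\label{eq:threshold}
D_{ii}\ge1\ \text{ on } I_+,\qquad D_{ii}\le1\ \text{ on } I_- .
\end{align}

\emph{Step 1: a tentative answer.} Write $|\xi|_S=\max_{i\notin S}|\xi_i|$. Choose $x\in X$ and $\xi\in Y^\perp$ to minimize
\[
\tfrac12\ip{x+\xi}{D(x+\xi)}-\ip v{x+\xi}+\tfrac12\Lambda^2|\xi|_S^2 .
\]
The minimum is attained, because the objective is a continuous coercive function of the pair $(x+\xi,\ \xi|_{S^c})$, which ranges over a subspace. Put $\bar w=x+\xi\in Y^\perp$ and $\bar y=v-D\bar w$.

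Optimality in $x$ gives $\bar y\perp X$. Optimality in $\xi$ gives $\bar y-\xi'\in Y$ for some subgradient $\xi'$ of the last term. Such a subgradient satisfies
\[
\xi'|_S=0,\qquad \|\xi'\|_1\le\Lambda^2|\xi|_S,\qquad \ip{\xi'}\xi=\Lambda^2|\xi|_S^2 .
\]
It follows that $\ip{\bar w}{\bar y}=\ip{\xi}{\bar y}=\ip{\xi}{\xi'}=\Lambda^2|\xi|_S^2$.

If $|\xi|_S=0$, then $\bar y\in Y$. In this case the adversary answers $\bar w$, adds $\xi$ to $X$ and ends the round. The added vector is supported on $S$ and orthogonal to $Y$.

Otherwise we call the round \emph{active}. The answer in \eqref{eq:query} is linear in $v$, so we may rescale $v$ and undo the scaling when answering. We may thus assume that
\begin{align}\label{eq:norm}
\ip{\bar w}{\bar y}=1,\qquad |\xi|_S=1/\Lambda,\qquad\|\xi'\|_1\le\Lambda .
\end{align}

\emph{Step 2: a perturbation.} Let $Z=Y+DX+\R(\bar y-D\bar w)$, so that $\dim Z\le2T$. Let $\Pi_-$ be the orthogonal projector onto $\{z|_{I_-}:z\in Z\}$, and $\Pi_+$ the one onto $\{(D^{-1}z)|_{I_+}:z\in Z\}$. Then $\sum_i\|\Pi_\pm\e_i\|^2\le2T$. We choose three vectors.

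(a) \emph{The dense vector.} For $g\in\mathcal G$, write $g_{\rm in}=g|_{I_-\setminus R}$ and $g_{\rm out}=g-g_{\rm in}$. Choose a unit vector $g\in\mathcal G$ such that $g_{\rm in}\perp Z$, $g$ is orthogonal to the vectors $g$ of earlier rounds, and $g_{\rm out}$ is orthogonal to the vectors $g_{\rm out}$ of earlier rounds. These are at most $4T<\dim\mathcal G$ linear conditions. The vector $g_{\rm out}$ is supported on $S\cup I_+\cup R$, which has at most $9\eta m$ elements. So $\|g_{\rm out}\|^2\le10^{-3}$.

(b) \emph{The sparse vector.} At most $\eta m$ indices have $\|\Pi_-\e_i\|^2>2T/(\eta m)$. After removing them from $R\cap I_-$, at least $4\eta m$ indices remain. From these, choose $\nu$ pairs $(i,i')$ for each scale $\nu$. No index may be used in two pairs, in this or any earlier round. This is possible by \eqref{eq:scales}. Put
\[
z=\sum_\nu\ \sum_{(i,i')\text{ of scale }\nu}\pm h_\nu(\e_i-\e_{i'}).
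\]
Then $\|z\|^2<5$. The average of $\|\Pi_-z\|^2$ over all signs is the sum of $h_\nu^2\|\Pi_-(\e_i-\e_{i'})\|^2$ over the pairs, which is $O(T/m)$. Fix signs with $\|\Pi_-z\|^2=O(T/m)$.

(c) \emph{The two-entry vector.} Each earlier active round $t'$ added to $Y$ a vector $q^{t'}$ with $\|q^{t'}\|_1\le8\Lambda$; see \eqref{eq:ql1} below. So the numbers $|\xi'_i|+\sum_{t'}|q^{t'}_i|$ sum to at most $8T\Lambda=8cm$. Each of the two inequalities
\begin{align}\label{eq:pair}
\|\Pi_+\e_i\|^2\le\frac{8T}{\eta m},\qquad |\xi'_i|+\sum_{t'}|q^{t'}_i|\le\frac{32c}\eta
\end{align}
therefore fails for at most $\eta m/4$ indices. Choose distinct $s,s'\in I_+$ that satisfy both, and put $d=\e_s-\e_{s'}$.

Now define
\begin{align}\label{eq:f}
f=g_{\rm in}+(z-\Pi_-z)-D^{-1}(d-\Pi_+d),\qquad Q=\ip f{Df}.
\end{align}
Each of the three terms is orthogonal to $Z$. The first two are supported on $I_-$. The third is supported on $I_+$, and it is nonzero by \eqref{eq:pair}. By \eqref{eq:threshold}, both $Q$ and $\|Df\|^2$ are at most $(1+\sqrt5)^2+2<16$. Also $Q>0$.

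\emph{Step 3: the answer.} The adversary answers $w=\bar w+f/\sqrt Q$. Put $y=v-Dw=\bar y-Df/\sqrt Q$. Since $f\perp Z$, we have $w\perp Y$, $y\perp X$ and
\[
\ip wy=1+\frac{\ip f{\bar y-D\bar w}}{\sqrt Q}-1=0 .
\]
So $X+\R w$ and $Y+\R y$ are orthogonal, and they become the new $X$ and $Y$. Equivalently, $X$ and $Y$ are enlarged by the vectors
\begin{align}\label{eq:pq}
p=f+\sqrt Q\,\xi,\qquad q=-Df+\sqrt Q\,\xi',
\end{align}
respectively. By \eqref{eq:par} and \eqref{eq:norm},
\begin{align}\label{eq:ql1}
\|q\|_1\le4\sqrt m+4\Lambda\le8\Lambda .
\end{align}
Finally, $s$ and $s'$ are added to $S$. This ends the round.

\medskip
From now on, $X$, $Y$ and $S$ have their final values. A superscript $t$ marks the objects of an active round $t$, and sums run over the active rounds.

\begin{lemma}\label{lem:feasible}
There is a vector $u\in Y^\perp$ with $u\ge\one$ and $\sum_iu_i\le3m/2$.
\end{lemma}
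\begin{proof}
The vectors $q^t$ span $Y$. By \eqref{eq:pq}, $q^t$ vanishes on all indices that were added to $S$ before round $t$. On the set $I_+$ of its own round it equals $d-\Pi_+d+\sqrt Q\xi'$. For small $c$, \eqref{eq:pair} therefore gives
\begin{align}\label{eq:tri}
q^t_{s^t}\ge\tfrac12,\qquad q^t_{(s')^t}\le-\tfrac12,\qquad \sum_{t'<t}|q^{t'}_i|\le\tfrac14\ \text{ for } i\in\{s^t,(s')^t\}.
\end{align}
We take $u=\one+\sum_t\mu_t\e_{i_t}$, and choose $\mu_t\ge0$ and $i_t\in\{s^t,(s')^t\}$ in decreasing order of $t$. The two entries of $q^t$ in \eqref{eq:tri} have opposite signs. So we can arrange that
\[
\Big\langle q^t,\ \one+\sum_{t'\ge t}\mu_{t'}\e_{i_{t'}}\Big\rangle=0 .
\]
The terms with $t'<t$ do not change this inner product. Hence $u\perp Y$.

By \eqref{eq:ql1}, $\mu_t/2\le8\Lambda+\sum_{t'>t}\mu_{t'}|q^t_{i_{t'}}|$. Summing over $t$ and using \eqref{eq:tri} gives $\frac12\sum_t\mu_t\le8cm+\frac14\sum_t\mu_t$. Thus $\sum_t\mu_t\le32cm\le m/2$.
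\end{proof}

\begin{lemma}\label{lem:bad}
Every $w\in X$ has more than $k$ nonpositive entries.
\end{lemma}
\begin{proof}
Outside $S$, the vector $w$ agrees with some combination $\sum_t\lambda_tp^t$. If $\lambda=0$, then $w$ has at least $m-2T>k$ zero entries. Otherwise, scale $w$ by a positive number so that $\|\lambda\|_1=1$. Put
\[
\varphi=\sum_t\lambda_t\big(g^t_{\rm in}+z^t\big),\qquad \theta=\frac{\sqrt\eta}{20\sqrt{kT}},\qquad J=\frac{4kT}{\eta m}.
\]
We first show that $\varphi_i\le-\theta$ for at least $1.1k$ indices. Let $\lambda^*_1\ge\lambda^*_2\ge\cdots$ be the numbers $|\lambda_t|$ in decreasing order.

\emph{Case 1: $\sum_{j\le J}\lambda^*_j\ge1/2$.} By the Cauchy--Schwarz inequality, $\|\lambda\|\ge1/(2\sqrt J)$. Hence $0.2\|\lambda\|/\sqrt m\ge\theta$.

The vector $\sum_t\lambda_tg^t$ lies in $\mathcal G$ and has norm $\|\lambda\|$. So at least $m/3$ of its entries are at most $-0.4\|\lambda\|/\sqrt m$. The vectors $g^t_{\rm out}$ are pairwise orthogonal, so $\|\sum_t\lambda_tg^t_{\rm out}\|^2\le10^{-3}\|\lambda\|^2$. At most $m/40$ entries of this last vector exceed $0.2\|\lambda\|/\sqrt m$ in absolute value. The vectors $z^t$ vanish outside $R$, and $|R|\le m/100$. Hence $\varphi_i\le-\theta$ for at least
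\[
m/3-m/40-m/100\ge0.29m\ge1.1k
\]
indices.

\emph{Case 2: $\sum_{j>J}\lambda^*_j>1/2$.} Since $\sum_{j\le T}j^{-3/4}\le4T^{1/4}$, some $j$ with $J<j\le T$ satisfies $\lambda^*_j\ge j^{-3/4}/(8T^{1/4})$. Let $\nu$ be the power of two with $2k\le j\nu<4k$. Then $2k/T\le\nu<4k/J=\eta m/T$, so $\nu$ is a scale.

The $j$ rounds with the largest $|\lambda_t|$ contain $j\nu\ge2k$ pairs of this scale. On such a pair, all the vectors $g^{t}_{\rm in}$ vanish, and so do the sparse vectors of all other rounds. One index $i$ of each pair therefore satisfies
\[
\varphi_i\le-\lambda^*_jh_\nu\le-\frac{k^{1/4}}{8\sqrt T\,(j\nu)^{3/4}}\le-\frac1{23\sqrt{kT}}\le-\theta .
\]

It remains to compare $w$ with $\varphi$. The vectors $D^{-1}d$ are supported on $S$. By \eqref{eq:f} and \eqref{eq:pq}, outside $S$ we have
\[
w-\varphi=\sum_t\lambda_t\sqrt{Q^t}\,\xi^t+\sum_t\lambda_t\psi^t,\qquad\text{where }\ \psi=D^{-1}\Pi_+d-\Pi_-z\ \text{ in each round}.
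\]
By \eqref{eq:norm} and \eqref{eq:par}, the entries of the first sum outside $S$ have absolute value at most $4/\Lambda\le4\sqrt c/\sqrt{kT}$. This is at most $\theta/2$ for small $c$.

By \eqref{eq:threshold}, \eqref{eq:pair} and the choice of signs in (b), each $\psi^t$ has norm $O(\sqrt{T/m})$. So does the second sum. The number of its entries that exceed $\theta/2$ in absolute value is therefore
\[
O\Big(\frac{T}{m\theta^2}\Big)=O\Big(\frac{kT^2}m\Big)=O(c^2k).
\]
Finally, $|S|\le2T\le2ck$. Thus $w_i\le0$ for at least $(1.1-2c-O(c^2))k$ indices. This exceeds $k$ for small $c$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:lower}}
Run the method against the adversary for at most $T$ rounds. If it outputs a point $\hat x$ after fewer than $T$ steps, make one more query, with $D$ the identity and $v=\hat x$. Then take $u$ from Lemma \ref{lem:feasible} and put $W=X+\R u$.

Since $X\subseteq W\subseteq Y^\perp$, all answers are correct for $A=-P_W$. The method is deterministic, so it performs the same steps on this fixed system. The point $x^*=2u$ has slack $2u-\one\ge\one$, with mean at most $2$. So the system is $2$-conditioned.

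Suppose that the method stopped after fewer than $T$ steps. The extra query shows that $P_W\hat x\in X$. By Lemma \ref{lem:bad}, $\hat x$ violates more than $k$ of the constraints $P_Wx\ge\one$, which is a contradiction. Hence the method takes at least $T=\Omega(\Psi(m,k))$ steps. \qed

\end{document}
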